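# Tree-compositions and the augmentation of mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for the fewest new edges whose addition gives a mixed graph a $k$-edge-connected orientation. New edges may join any two nodes and may be parallel. We give a deterministic polynomial algorithm with approximation ratio $O(k)$, independent of the number of nodes. It works on a single tree-composition. We also prove that this order is best possible: for an absolute constant $\varepsilon>0$ and every sufficiently large fixed $k$, the ratio $\varepsilon k$ cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The decision problem is NP-complete for every fixed $k\ge 6$.

## 1 Introduction

The obstacles to a $k$-edge-connected orientation of a mixed graph are described by tree-compositions [7], and A. Frank and Cs. Király [9] showed how to compute one. Here we study how many new edges are needed to remove all the obstacles.

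The main special cases of this problem can be solved exactly in polynomial time. For undirected graphs this follows from the theorems of Nash-Williams [16] and of Watanabe and Nakamura [19]. For digraphs it is a theorem of Frank [6], and for mixed graphs with $k=1$ it is due to Gusfield [12]. Frank and T. Király [10] solved the undirected problem for more general requirements, and they also treated degree-specified augmentations of mixed graphs.

For mixed graphs with $k\ge2$ we know of no published hardness result, and of no published approximation ratio that depends only on $k$. The version with costs is a special case of the problem of Khanna, Naor and Shepherd [13], who gave a 4-approximation for $k=1$. Singh and Végh [18] proved that its natural linear relaxation has integrality gap $\Omega(|V|)$ already for $k=2$.

We show that the best polynomial-time ratio for the cardinality problem is $\Theta(k)$, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The lower bound carries over to the versions with costs, when parallel edges are allowed. The algorithm is for the cardinality problem only.

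Both bounds concern the fact that one new edge may enter many members of a tree-composition. In Section 2 we show that the long paths of the tree on which this happens can be cut off and oriented separately, for $O(k)$ new edges each. In Sections 3 and 4 we show that one new edge can nevertheless open the way for $\Omega(k)$ units of flow.

### 1.1 Definitions

Let $M=(V,E,A)$ be a mixed graph with undirected edge set $E$ and arc set $A$. An **orientation** of $M$ is a digraph that consists of $A$ and of an orientation of $E$. The **underlying graph** of $M$ arises by forgetting the directions in $A$, so its orientations need not respect $A$.

In a digraph $D$, the numbers of arcs entering and leaving a set $X$ are $\rho_D(X)$ and $\delta_D(X)$. The digraph is **$k$-edge-connected** if $\rho_D(X)\ge k$ whenever $\emptyset\ne X\subsetneq V$. For $z\in\mathbb R^V$ we put $z(X):=\sum_{v\in X}z(v)$. If $D$ and $D'$ orient the same graph and $z$ is the difference of their in-degree vectors, then $z(X)=\rho_D(X)-\rho_{D'}(X)$ for every $X$.

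An **augmentation** of $M$ is a set of new undirected edges on $V$, possibly parallel, after whose addition $M$ has a $k$-edge-connected orientation. Its minimum size is $\gamma(M)$.

A set $U\subsetneq V$ is **orientable** if $M$ has an orientation $P$ with $\rho_P(X)\ge k$ and $\delta_P(X)\ge k$ for all $\emptyset\ne X\subseteq U$. Such a $P$ is a **witness** for $U$. Equivalently, $P$ becomes $k$-edge-connected when $V-U$ is shrunk to one node. Let $\tau(M)$ be the minimum size of a non-empty set $S$ for which $V-S$ is orientable. Then

$$\gamma(M)\le 2k\,\tau(M),\qquad\text{and}\qquad \tau(M)\le 2\gamma(M)\ \text{ if }\gamma(M)\ge1. \tag{1}$$

For the first inequality, join one node of $S$ to each other node of $S$ by $k$ arcs in both directions. For the second, let $S$ consist of the ends of the new edges.

Two sets $X,Y\subseteq V$ **cross** if none of $X\cap Y$, $X-Y$, $Y-X$, $V-(X\cup Y)$ is empty. A **crossing family** contains the intersection and the union of any two of its crossing members. A **$t\bar s$-set** contains $t$ and avoids $s$.

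Let $\emptyset\neq Z\subsetneq V$. Take a directed tree $T$ with white and black nodes in which every edge goes from a white node to a black one. Take also a surjection $\varphi:V\to V(T)$ for which $Z$ is the preimage of the black nodes. For an edge $e$ of $T$, let $W_e$ be the preimage of the component of $T-e$ that contains the head of $e$. The family $\{W_e:e\in E(T)\}$ is a **tree-composition** of $Z$. Passing from the tail of an edge to its head increases the number of members containing the current node by one. Hence

$$\sum_{e\in E(T)}z(W_e)=z(Z)\qquad\text{whenever } z(V)=0. \tag{2}$$

We use the following known results.

**Theorem 1.1** ([9, Theorem 2.1]). *If a crossing family contains a $t\bar s$-set for all $t\in Z$ and $s\in V-Z$, then it includes a tree-composition of $Z$. This can be found in polynomial time from the smallest $t\bar s$-sets of the family.*

**Theorem 1.2** ([3, 16, 19]; see also [8]).

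*(a) A graph has a $k$-edge-connected orientation if and only if it is $2k$-edge-connected. A smallest set of new edges making a graph $2k$-edge-connected can be found in polynomial time.*

*(b) The in-degree vectors of the orientations of a mixed graph are the integer points of an integral base-polyhedron. The same holds for the $k$-edge-connected orientations of a $2k$-edge-connected graph.*

*(c) Given costs for the two directions of each undirected edge of a mixed graph, one can find in polynomial time a cheapest $k$-edge-connected orientation, or decide that there is none.*

**Theorem 1.3** (Edmonds' intersection theorem [2]; see [8] for algorithms). *Let $B_1,B_2\subseteq\mathbb R^V$ be bounded integral base-polyhedra with the same coordinate sum. Then*

$$\min_{z_1\in B_1,\,z_2\in B_2}\ \sum_{v\in V}\bigl(z_2(v)-z_1(v)\bigr)^+=\max_{Z\subseteq V}\Bigl(\min_{z_2\in B_2}z_2(Z)-\max_{z_1\in B_1}z_1(Z)\Bigr),$$

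*and the minimum is attained by integer vectors. For the polyhedra in Theorem 1.2(b), such vectors and a maximizing set can be found in polynomial time.*

## 2 The main result

**Theorem 2.1.** *There is a deterministic algorithm, polynomial in $k$ and the size of $M$, that finds an augmentation of $M$ with at most $86k\,\tau(M)$ edges and at most $172k\,\gamma(M)$ edges.*

**Theorem 2.2.** *There is an absolute constant $\varepsilon>0$ such that, for every sufficiently large fixed $k$, no polynomial algorithm approximates $\gamma(M)$ within the factor $\varepsilon k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Theorem 2.2 is proved in Section 4.

**Proof of Theorem 2.1:** First add a smallest set of undirected edges that makes the underlying graph $2k$-edge-connected. By Theorem 1.2(a) and (1), this takes at most $\gamma(M)\le 2k\tau(M)$ edges. It does not increase $\tau$. From now on $M$ denotes the resulting mixed graph, $G$ its underlying graph, and $\tau:=\tau(M)$.

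If $M$ has a $k$-edge-connected orientation, we stop. In particular, no edge is added when none is needed. Otherwise we shall find an augmentation with at most $84k\tau$ further edges, which gives both bounds by (1).

Choose an orientation $O$ of $M$ and a $k$-edge-connected orientation $D$ of $G$ that minimize $\sum_v g(v)^+$, where

$$g(v):=\rho_D(v)-\rho_O(v).$$

Then $g(V)=0$. Moreover $g\ne0$, since $O$ is not $k$-edge-connected.

**Lemma 2.3.** *One can find in polynomial time a set $\emptyset\ne Z\subsetneq V$ and a tree-composition $\{W_e:e\in E(T)\}$ of $Z$ such that*

*(i) $g\ge0$ on $Z$ and $g\le0$ on $V-Z$;*

*(ii) no edge of $E$ leaves $Z$ in $O$;*

*(iii) $\rho_D(W_e)=k$ for every edge $e$ of $T$.*

**Proof:** Apply Theorem 1.3 to the two polyhedra of Theorem 1.2(b), and let $Z$ be a maximizing set. The maximum equals $\sum_v g(v)^+$, and it is at most $g(Z)$. So equality holds throughout. This gives (i) and $\emptyset\ne Z\ne V$. It also shows that $O$ maximizes the in-degree of $Z$, which is (ii), and that $D$ minimizes it among the $k$-edge-connected orientations of $G$.

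The sets $X$ with $\rho_D(X)=k$ form a crossing family. It contains a $t\bar s$-set for all $t\in Z$ and $s\notin Z$. Otherwise, reversing a path of $D$ from $s$ to $t$ would preserve $k$-edge-connectivity and decrease the in-degree of $Z$. The smallest $t\bar s$-sets are found by maximum flow computations, so Theorem 1.1 applies. □

The next lemma shows that the values of $g$ on an orientable set can be ignored, at a price that depends only on the arcs entering the set.

**Lemma 2.4.** *Let $U_1,\dots,U_p$ be pairwise disjoint orientable sets with witnesses $P_1,\dots,P_p$, and let $V_0:=V-\bigcup_iU_i$. Then one can construct an augmentation of size at most*

$$\sum_{v\in V_0}|g(v)|+\sum_{i=1}^p\bigl(\rho_{P_i}(U_i)+2\rho_O(U_i)\bigr). \tag{3}$$

**Proof:** Orient the edges induced by $U_i$ as in $P_i$, and all remaining edges as in $O$. Fix a node $r$ and add the following new arcs, omitting loops:

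- for each $v\in V_0$, $g(v)$ copies of $rv$ if $g(v)>0$, and $-g(v)$ copies of $vr$ if $g(v)<0$;
- for each arc $uv$ of $P_i$ entering $U_i$, the arc $rv$;
- for each arc $uv$ of $O$ entering some $U_i$, the arcs $ur$ and $vr$.

Their number is at most (3). It suffices to show that each non-empty $X\subseteq V-r$ has in-degree and out-degree at least $k$.

*In-degree.* Suppose that $X$ meets some $U_i$. At least $k$ arcs of $P_i$ enter $X\cap U_i$. Those with tail in $U_i$ are present and enter $X$. Each of the others has its own new arc from $r$ into $X$. If instead $X\subseteq V_0$, then the edges at $X$ are oriented as in $O$. We have $\rho_O(X)=\rho_D(X)-g(X)\ge k-g(X)$, and at least $g(X)$ new arcs of the first kind enter $X$.

*Out-degree.* Suppose that $X_0:=X\cap V_0$ is non-empty. Then $\delta_O(X_0)=\delta_D(X_0)+g(X_0)\ge k+g(X_0)$, and at least $-g(X_0)$ new arcs of the first kind leave $X$. An arc of $O$ leaving $X_0$ with head in $V_0$ also leaves $X$. An arc of $O$ from $X_0$ into some $U_i$ has its own new arc from its tail to $r$. So the out-degree of $X$ is at least $k$.

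Finally, let $X\cap V_0=\emptyset$, and choose $i$ with $X\cap U_i\neq\emptyset$. Consider any of the at least $k$ arcs $uv$ of $P_i$ leaving $X\cap U_i$. If $v\in U_i$, then this arc is present and leaves $X$. The same is true if $v\in V_0$ and $O$ directs it from $u$ to $v$. In every other case, the corresponding arc of $O$ enters one of $U_1,\dots,U_p$, and so it has its own new arc $ur$. □

We now describe the sets to which Lemma 2.4 will be applied. Let $e\ne f$ be edges of $T$. Let $K$ be the component of $T-\{e,f\}$ incident to both, and put $U:=\varphi^{-1}(K)$.

If $K$ contains the heads of $e$ and $f$, then $U$ is called a **belt**. In this case $W_e\cap W_f=U$ and $W_e\cup W_f=V$. Shrinking the other two components to white nodes gives a tree-composition of $U\cap Z$. Thus, for $z(V)=0$, (2) yields

$$z(W_e)+z(W_f)=z(U),\qquad \sum_{a\in E(K)}z(W_a)=-z(U-Z). \tag{4}$$

If $K$ contains the tails of $e$ and $f$, then $W_e$, $W_f$, $U$ partition $V$. Shrinking the other two components to black nodes gives a tree-composition of $V-(U-Z)$, and therefore

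$$z(W_e)+z(W_f)=-z(U),\qquad \sum_{a\in E(K)}z(W_a)=z(U\cap Z). \tag{5}$$

**Lemma 2.5.** *There are pairwise disjoint orientable belts, and witnesses for them, for which (3) is at most $84k\tau$.*

**Proof:** Let $S$ be a set of $\tau$ nodes such that $V-S$ is orientable, and let $P$ be a witness for $V-S$. Put

$$x(v):=\rho_P(v)-\rho_O(v),\qquad y(v):=\rho_P(v)-\rho_D(v)=x(v)-g(v).$$

By Lemma 2.3(iii), $g(W_e)=k-\rho_O(W_e)$ and $y(W_e)=\rho_P(W_e)-k$. Let $\Phi$ be the set of arcs of $O$ that are reversed in $P$. Then $x(X)=\delta_\Phi(X)-\rho_\Phi(X)$ for every $X$. By Lemma 2.3(ii), no arc of $\Phi$ leaves $Z$.

Let $T_0$ be the smallest subtree of $T$ containing $\varphi(S)$. If $e\notin E(T_0)$, then $S$ is disjoint from $W_e$ or from $V-W_e$, so $\rho_P(W_e)\ge k$. Hence

$$y(W_e)\ge0\ \text{ for } e\notin E(T_0),\qquad y(W_e)\ge-k\ \text{ for } e\in E(T_0). \tag{6}$$

Cut $T_0$ into paths at the nodes of $\varphi(S)$ and at the nodes of degree at least three in $T_0$. We call these paths **segments**. All leaves of $T_0$ lie in $\varphi(S)$, so the number $m$ of segments is at most $2\tau$.

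**Claim 2.6.** *If $e$ is an edge of a segment, and it is neither the first nor the last one, then $\rho_O(W_e)\le4k$ and $\rho_P(W_e)\le4k$.*

**Proof:** Let $e^+$ be the other edge of the segment at the head of $e$, and let $e^-$ be the other edge at its tail. Put

$$U^+:=W_e\cap W_{e^+},\qquad U^-:=V-(W_e\cup W_{e^-}).$$

Then (4) applies to $U^+$ and (5) applies to $U^-$. In both cases the component $K$ contains no edge of $T_0$. So (6) gives

$$y(U^+-Z)\le0,\qquad y(U^-\cap Z)\ge0. \tag{7}$$

Call an arc **black** if both of its ends are in $Z$, and **white** if neither is. Let $U$ be $U^+$ or $U^-$. Since no arc of $\Phi$ leaves $Z$, an arc of $\Phi$ leaving $U\cap Z$ is black and leaves $U$. Likewise, an arc of $\Phi$ entering $U-Z$ is white and enters $U$. Note also that an arc entering $U^+$ enters $W_e$ or $W_{e^+}$, and an arc leaving $U^-$ enters $W_e$ or $W_{e^-}$.

By (4), (5), (7) and Lemma 2.3(i),

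$$\begin{aligned}
\rho_O(W_e)+\rho_O(W_{e^+})-2k&=-g(U^+)\le-g(U^+-Z)\le-x(U^+-Z)\le\rho_\Phi(U^+-Z),\\
\rho_O(W_e)+\rho_O(W_{e^-})-2k&=g(U^-)\le g(U^-\cap Z)\le x(U^-\cap Z)\le\delta_\Phi(U^-\cap Z).
\end{aligned}$$

The right-hand side of the first line counts only white arcs of $O$, and each of them is also counted on the left. Thus at most $2k$ arcs of $O$ entering $W_e$ are not white. By the second line, at most $2k$ of them are not black. No arc is both white and black, so $\rho_O(W_e)\le4k$.

In the same way,

$$\begin{aligned}
\rho_P(W_e)+\rho_P(W_{e^+})-2k&=y(U^+)\le y(U^+\cap Z)\le x(U^+\cap Z)\le\delta_\Phi(U^+\cap Z),\\
\rho_P(W_e)+\rho_P(W_{e^-})-2k&=-y(U^-)\le-y(U^--Z)\le-x(U^--Z)\le\rho_\Phi(U^--Z).
\end{aligned}$$

The arcs of $\Phi$ are reversed in $P$. So the right-hand sides count black arcs of $P$ entering $U^+$ and white arcs of $P$ leaving $U^-$, respectively. As before, $\rho_P(W_e)\le4k$. □

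Let $e_1,\dots,e_\ell$ be the edges of a segment in their order. Their directions alternate. If $\ell\ge5$, choose $i\in\{2,3\}$ so that $e_i$ points forward, and $j\in\{\ell-2,\ell-1\}$ so that $e_j$ points backward. Then $i<j$, and these two edges determine a belt. If $\ell\le4$, we choose no belt on the segment.

Let $\mathcal U$ be the family of chosen belts. They are pairwise disjoint and avoid $S$, so $P$ is a witness for each of them. By Claim 2.6,

$$\rho_O(U)\le8k\quad\text{and}\quad\rho_P(U)\le8k\qquad(U\in\mathcal U). \tag{8}$$

Hence the second sum in (3) is at most $24km$.

It remains to estimate $g$ on $V_0:=V-\bigcup\mathcal U$. Say that a belt **uses** its two defining edges and the edges of its component $K$. No edge is used twice, and at most four edges of each segment are unused. By (4), the sum of $y(W_e)$ over the edges used by $U$ is $y(U\cap Z)$. By (2), the sum over the unused edges is therefore $y(V_0\cap Z)$. Now (6) gives $y(V_0\cap Z)\ge-4km$.

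An arc of $\Phi$ leaving $V_0\cap Z$ has its head in $Z$, so it enters a belt of $\mathcal U$. Consequently

$$g(V_0\cap Z)=x(V_0\cap Z)-y(V_0\cap Z)\le\sum_{U\in\mathcal U}\rho_O(U)+4km\le12km. \tag{9}$$

For a belt $U=W_e\cap W_f$, (4) gives $g(U)=2k-\rho_O(W_e)-\rho_O(W_f)\le2k-\rho_O(U)$. Together with $g(V)=0$ and the first inequality of (9), this yields

$$-g(V_0-Z)=g(V_0\cap Z)+\sum_{U\in\mathcal U}g(U)\le4km+2km.$$

By Lemma 2.3(i), the first sum in (3) is at most $18km$. The total is at most $42km\le84k\tau$. □

The algorithm does not know $S$, but it can minimize (3) directly. As $\varphi$ is surjective, there are at most $|V|^2$ belts, and two of them are disjoint exactly when their subtrees are node-disjoint.

For each belt $U$, apply Theorem 1.2(c) to the mixed graph obtained by shrinking $V-U$. This decides whether $U$ is orientable and, if so, gives a witness $P_U$ with the fewest arcs entering $U$. Give the subtree of an orientable belt $U$ the weight

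$$\sum_{v\in U}|g(v)|-\rho_{P_U}(U)-2\rho_O(U).$$

Minimizing (3) is the same as finding node-disjoint subtrees from this list with maximum total weight.

Root $T$ arbitrarily, and compute the optimum for the set of descendants of each node $t$, including $t$, from the leaves upward. If $t$ is not covered, the optima of its children are added. Otherwise $t$ is the top node of a chosen subtree $K$. Then we add the weight of $K$ and the optima of the nodes outside $K$ whose parents lie in $K$. Trying all possibilities takes polynomial time. Lemmas 2.4 and 2.5 now give the required augmentation. □

## 3 Flows and switches

Here we express a flow problem by orientations in such a way that one new edge can admit many units of flow. The use of one edge across many nested cuts is suggested by the integrality gap example of [18].

A **network** is a loopless digraph $\Gamma$ with a root $r$, an integer **supply** $b(v)$ at each node $v\ne r$, and some non-root nodes marked as **switches**. A switch has supply zero, and its in-degree and out-degree are equal and positive. We require that

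$$\rho_\Gamma(v)+b(v)\le k/2\quad\text{and}\quad\delta_\Gamma(v)-b(v)\le k/2\qquad(v\ne r). \tag{10}$$

For a $0$–$1$ function $x$ on the arcs, let $\partial x(X)$ be its sum on the arcs leaving $X$ minus its sum on the arcs entering $X$.

We define a mixed graph $M_\Gamma$. Split each switch of in-degree $h$ into nodes $p_1,q_1,\dots,p_h,q_h$ of supply zero. Its $i$-th entering arc ends at $p_i$, and its $i$-th leaving arc starts at $q_i$. We call $p_1$ the **tip** of the switch. Let $\Gamma'$ be the resulting digraph. The undirected edges of $M_\Gamma$ are the arcs of $\Gamma'$ without their directions.

Take an auxiliary spanning tree consisting of the path $p_1q_1p_2\dots p_hq_hr$ for each switch and the edge $vr$ for each other node $v\neq r$. For an edge $f$ of this tree, let $V_f$ be the side of $f$ that avoids $r$. Between the ends of $f$, the mixed graph $M_\Gamma$ has

$$k-\rho_{\Gamma'}(V_f)-b(V_f)\ \text{ arcs entering }V_f,\qquad k-\delta_{\Gamma'}(V_f)+b(V_f)\ \text{ arcs leaving }V_f.$$

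Both numbers are at least $k/2$ by (10). We describe an orientation of $M_\Gamma$ by the function $x$ that is $1$ on the reversed arcs of $\Gamma'$ and $0$ on the others.

**Lemma 3.1.** *The orientation $x$ together with a set $F$ of new arcs is $k$-edge-connected if and only if*

$$-\rho_F(V_f)\le\partial x(V_f)-b(V_f)\le\delta_F(V_f) \tag{11}$$

*for every edge $f$ of the auxiliary tree. Moreover:*

*(a) If (11) holds, then $\sum_{v\neq r}|\partial x(v)-b(v)|\le2|F|$, where $v$ runs over the nodes of $\Gamma$. Also, $x=0$ on all arcs at any switch that contains no end of an arc of $F$.*

*(b) Suppose that an arc of $F$ goes to the tip of a switch from outside the switch, and that $x$ agrees on the $i$-th entering and the $i$-th leaving arc of the switch for all $i$. Then (11) holds along the path of this switch.*

**Proof:** A set that separates the ends of at least two tree edges is entered by at least $k$ fixed arcs. So only the sets $V_f$ and their complements need to be checked. Without $F$, the in-degree of $V_f$ is $k-b(V_f)+\partial x(V_f)$, and its out-degree is $k+b(V_f)-\partial x(V_f)$. This proves the equivalence.

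The tree edges at $r$ give disjoint sets $V_f$, one for each non-root node of $\Gamma$. Summing over them gives the inequality in (a). If a switch contains no end of a new arc, then $\partial x$ vanishes on every initial part of $p_1,q_1,\dots,p_h,q_h$. So it vanishes on each of these nodes, and each of them is incident to just one arc of $\Gamma'$.

In (b), $\partial x$ is $0$ or $-1$ on every initial part, and the new arc enters all of them. □

**Theorem 3.2.** *For every fixed $k\ge6$ it is NP-complete to decide whether $\gamma(M)\le q$ for given $M$ and $q$.*

**Proof:** Membership in NP is clear from (1). We reduce from exact cover by triples. This problem has $3q$ elements, and it is NP-complete even if each element is in at most three triples [11].

Each triple is a switch with three arcs to $r$. Each element is a node of supply $1$, with an arc to every triple containing it. We also add $q$ isolated nodes of supply $-1$. Condition (10) holds for $k\ge6$.

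Given an exact cover, let $x=1$ exactly on the arcs at its triples. Add $q$ new arcs matching the isolated nodes to the tips of these triples. Then (11) holds, so $\gamma(M_\Gamma)\le q$.

Conversely, suppose that (11) holds with $|F|\le q$. Each isolated node is the tail of a new arc, so there are no other tails. Each element is the head of a new arc or has a leaving arc with $x=1$. In the latter case, Lemma 3.1(a) shows that it belongs to a triple whose switch contains a head. Thus $q$ heads account for all $3q$ elements. This is possible only if they lie in $q$ triples forming an exact cover. □

## 4 The lower bound

A **projection game** consists of a regular bipartite graph with classes $I$ and $J$ of size $N$, a set of $L$ labels, and a map $\pi_{uw}$ from labels to labels for each edge $uw$ with $u\in I$ and $w\in J$. A labelling $\lambda$ of the nodes satisfies $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. The **value** of the game is the largest fraction of edges satisfied by a labelling.

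**Theorem 4.1** ([1, 5, 17]). *There is a constant $0<c\le1$ such that, for arbitrarily large constants $L$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $L^{-c}$.*

Parallel repetition is usually stated with a biregular graph. To make it regular, replace the nodes by copies so that the two classes get the same size, and join all copies of adjacent nodes. This does not change the value.

Such games were reduced to flows with fixed charges in [4]. Sampling their edges and taking a union bound over lists of labels is the method of [14, 15]. We sample separately for each label. This is needed because the units of flow are indistinguishable, so all consistent pairs of labels have to be counted, not only the satisfied edges.

**Proof of Theorem 2.2:** Put $\eta:=c/16$ and $d:=\lfloor(k-2)/4\rfloor$. Let $k$ be so large that $d\ge k/5$ and $\eta d\ge \mathrm e$. Take $L$ from Theorem 4.1 with $L^{c/2}\ge2\mathrm e d^2$.

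From a game we first build a random acyclic digraph $\Gamma_0$. It has a root $r$, a source $s_u$ for each $u\in I$, the nodes of $I\cup J$, and a **label node** $(v,\alpha)$ for each $v\in I\cup J$ and each label $\alpha$. Its arcs are the following:

- for each $u\in I$, $d$ parallel arcs from $s_u$ to $u$, and $d$ parallel arcs from $u$ to each $(u,\alpha)$;
- from each $(u,\alpha)$ with $u\in I$, $d$ **random arcs**, each obtained by choosing an edge $uw$ at $u$ uniformly and ending at $(w,\pi_{uw}(\alpha))$;
- for each $w\in J$, $2d$ parallel arcs from each $(w,\beta)$ to $w$, and $2d$ parallel arcs from $w$ to $r$.

All random choices are independent.

Next we reduce the degrees. Replace each node $v$, other than $r$ and the sources, by a chain in which every node is joined to the next one by $2d$ parallel arcs. The chain consists, in this order, of an initial node, one node for each arc entering $v$, a **core**, and one node for each arc leaving $v$. Each original arc is attached to its own node of the chain.

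Let $\Gamma$ be the resulting acyclic digraph. Its switches are the cores of the label nodes. The sources have supply $d$, and all other supplies are zero. Every non-root node has in-degree and out-degree at most $2d+1\le k/2$, and (10) holds. Systems of arc-disjoint paths from the sources to $r$ in $\Gamma$ correspond to such systems in $\Gamma_0$ that pass through each inner node at most $2d$ times.

**Claim 4.2.** *If the game has value $1$, then $\gamma(M_\Gamma)\le3N$ with probability at least $3/4$.*

**Proof:** Let $\lambda$ satisfy all edges. The $dN$ random arcs leaving the nodes $(u,\lambda(u))$ all end at nodes of the form $(w,\lambda(w))$. Let $X_w$ be the number of these arcs that end at $(w,\lambda(w))$.

The variable $X_w$ is a sum of independent indicators. By regularity its mean is $d$, so its variance is at most $d$. Since $(t-d)^+\le t^2/(4d)$ for all real $t$, the expectation of $(X_w-2d)^+$ is at most $1/4$. Thus $\sum_w(X_w-2d)^+\le N$ with probability at least $3/4$.

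In this case we can discard at most $N$ of these arcs so that at most $2d$ remain at each $w$. The remaining arcs extend to arc-disjoint paths of $\Gamma$ from the sources to $r$. The arcs entering a switch are parallel, and so are those leaving it. So we may assume that a path entering a switch on its $i$-th arc also leaves it on its $i$-th arc.

Let $x$ be $1$ exactly on these paths. Add an arc from $r$ to the tip of each of the $2N$ switches $(v,\lambda(v))$. For each discarded arc that left $(u,\lambda(u))$, add an arc $rs_u$. By Lemma 3.1, the result is $k$-edge-connected. □

Call a set $Q$ of label nodes **small** if $|Q|\le2\eta dN$ and $Q$ contains at most $d$ label nodes of each $v\in I\cup J$.

**Claim 4.3.** *If $\gamma(M_\Gamma)\le\eta dN$, then some small set induces at least $dN/2$ random arcs.*

**Proof:** Take $x$ and $F$ satisfying (11) with $|F|\le\eta dN$. Let $Q_0$ consist of the label nodes whose switches contain an end of an arc of $F$. Then $|Q_0|\le2\eta dN$.

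As $\Gamma$ is acyclic, the arcs with $x=1$ decompose into paths from nodes with $\partial x>0$ to nodes with $\partial x<0$. At least $dN-\sum_u|\partial x(s_u)-d|$ of these paths start at sources. The number of paths that do not end at $r$ is at most the sum of $|\partial x(v)|$ over the other non-root nodes. So, by Lemma 3.1(a), at least $(1-2\eta)dN$ paths lead from a source to $r$, and they pass only through switches of $Q_0$.

At most $2\eta N$ nodes of $I\cup J$ have more than $d$ label nodes in $Q_0$. At most $2d$ paths pass through the core of each of them. Delete these paths, and delete the label nodes of these nodes from $Q_0$. The remaining set $Q$ is small, and at least $(1-6\eta)dN\ge dN/2$ paths remain. Each of them contains its own random arc induced by $Q$. □

**Claim 4.4.** *If the game has value at most $L^{-c}$, then with probability at least $3/4$ no small set induces $dN/2$ or more random arcs.*

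**Proof:** Fix a small set $Q$. For an edge $uw$, let $n_{uw}$ be the number of labels $\alpha$ for which both $(u,\alpha)$ and $(w,\pi_{uw}(\alpha))$ belong to $Q$.

Give each node a uniformly random one of its labels in $Q$, independently, or an arbitrary label if it has none. This satisfies $uw$ with probability at least $n_{uw}/d^2$. Hence the average of $n_{uw}$ over the edges is at most $d^2L^{-c}$.

The number $Y$ of random arcs induced by $Q$ is therefore a sum of independent indicators with mean $\mu\le dN\cdot d^2L^{-c}$. The Chernoff bound $\Pr(Y\ge t)\le(\mathrm e\mu/t)^t$ gives

$$\Pr(Y\ge dN/2)\le\bigl(2\mathrm e d^2L^{-c}\bigr)^{dN/2}\le L^{-cdN/4}.$$

There are $2LN$ label nodes. With $q:=2\eta dN=cdN/8$, the number of small sets is at most

$$\Bigl(\frac{2\mathrm eLN}{q}\Bigr)^{q}=\Bigl(\frac{\mathrm eL}{\eta d}\Bigr)^{q}\le L^{cdN/8}.$$

So the probability that some small set induces at least $dN/2$ random arcs is at most $L^{-cdN/8}\le1/4$. □

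The mixed graph $M_\Gamma$ is constructed in randomized polynomial time. By the three claims, with probability at least $3/4$ we have $\gamma(M_\Gamma)\le3N$ in the first case of Theorem 4.1, and $\gamma(M_\Gamma)>\eta dN\ge\eta kN/5$ in the second. An approximation within $\eta k/16$ would distinguish the two cases. The theorem follows with $\varepsilon:=\eta/16$. □

## 5 Related orientation problems

Let $0\le\ell\le k$ and $r\in V$. A digraph is **$r$-rooted $(k,\ell)$-edge-connected** if $\rho(X)\ge k$ and $\delta(X)\ge\ell$ for all $\emptyset\ne X\subseteq V-r$. The algorithm extends to this requirement.

**Theorem 5.1.** *The minimum number of new edges that give a mixed graph an $r$-rooted $(k,\ell)$-edge-connected orientation can be approximated within $253k$, in time polynomial in $k$ and the size of the graph.*

**Proof:** Let $\gamma$ be the optimum. For $\emptyset\ne X\subsetneq V$, put $h(X):=k$ if $r\notin X$, and $h(X):=\ell$ otherwise. This function is non-negative and crossing supermodular, so Theorem 1.2(b) and (c) also hold for orientations with $\rho\ge h$ [8]. The first step of the algorithm is performed by the algorithm of [10] on the underlying graph, and it uses at most $\gamma$ edges.

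Orientable sets are now subsets of $V-r$, and their witnesses need out-degree only $\ell$. Lemma 2.3 holds with $\rho_D(W_e)=h(W_e)$. The path reversed in its proof exists, since in that situation every $t\bar s$-set has positive in-degree. Lemma 2.4 holds with the given root $r$, and with $\ell$ in place of $k$ for the out-degrees.

In Lemma 2.5, let $S$ consist of $r$ and the ends of an optimal set of new edges. Then (6) remains valid. The term $2k$ obtained from (4) and (5) becomes $h(W_e)+h(W_f)\le2k$, and every inequality is preserved. So at most $\gamma+84k(2\gamma+1)\le253k\gamma$ edges are added if $\gamma\ge1$, and none if $\gamma=0$. □

Finding $\tau(M)$ is a source location problem. It asks for the fewest nodes such that, in some orientation, every other node has $k$ arc-disjoint paths from them and $k$ arc-disjoint paths to them. The ends of the edges found in Theorem 2.1 form such a set, and a single node suffices if no edge is added.

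**Corollary 5.2.** *A non-empty set $S$ with $V-S$ orientable and $|S|\le172k\,\tau(M)$ can be found in time polynomial in $k$ and the size of $M$.*

Finally, the cardinality problem is the minimum cost problem in which $2k$ parallel edges of unit cost are offered between every two nodes. Hence Theorem 2.2 has the following consequence.

**Corollary 5.3.** *If parallel edges are allowed, then for every sufficiently large fixed $k$, the minimum cost augmentation problem for mixed graphs [18] cannot be approximated within $\varepsilon k$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for $k$-edge-connected network design with orientation constraints [13].*

Our results do not decide whether $\gamma(M)$ can be computed in polynomial time for $2\le k\le5$, or whether a ratio depending only on $k$ is possible for arbitrary costs.
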